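# Tied distances and spurious intermediate outliers of the minimum weighted covariance determinant estimator in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Comparing minimum weighted covariance determinant estimators with increasing and decreasing rank weights has been proposed as a way to find intermediate outliers. We study these estimators when $p\to\infty$, $n/p\to\infty$ and $n=O(p^{3/2})$, for normal data and for elliptical data whose radii fluctuate on the same scale. The limit of the robust distances is an isotonic regression. The distances move like sticky particles, with the rank weights as speeds and $p^{3/2}/n$ as time. At the normal model, a fixed smooth increasing weight function has an explicit critical time. Beyond it, a positive fraction of the observations lies exactly on one ellipsoid, and no C-step can produce the optimum. For linear weights and $n$ of order $p^{3/2}$, the comparison then reports a positive fraction of intermediate outliers in clean data. We also obtain the limiting efficiency, including that of the minimum volume ellipsoid.

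**Keywords** Robust distances · rank weights · isotonic regression · outlier detection

## 1 Introduction

The minimum covariance determinant (MCD) estimator of Rousseeuw (1985) gives the same weight to all observations that it retains. Roelant et al. (2009) let the weight depend on the rank of the Mahalanobis distance, which leads to the minimum weighted covariance determinant (MWCD) estimator. They fit the data with a decreasing and with an increasing weight function, and regard the points flagged only by the first fit as intermediate outliers. Their real example has $n=225$ observations in $p=31$ dimensions. This raises a question: what does the choice of weights do to the distances when $p$ is large and the data contain no outliers at all?

The classical theory keeps $p$ fixed. See Butler et al. (1993) and Cator and Lopuhaä (2012) for the MCD, and Davies (1992) for the minimum volume ellipsoid (MVE). Trimmed observations are known to receive inflated distances in finite samples. Hardin and Rocke (2005) proposed an $F$ approximation for these, and Cerioli et al. (2009, 2026) calibrated cutoffs by simulation. Couillet et al. (2015) treated monotone M-estimators in growing dimension, and Kalina and Tichavský (2022) proposed a regularized MWCD for high-dimensional data. We know of no earlier limit theorem for the effect of rank weights as $p$ grows.

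We prove such a theorem for the global minimizer of the MWCD objective, when $p\to\infty$, $n/p\to\infty$ and $n=O(p^{3/2})$. It covers normal data and certain scale mixtures. The estimator pulls each observation inward by an amount proportional to its weight. With increasing weights, outer observations catch up with inner ones and remain tied to them. The estimator then works with other weights than those prescribed, and this affects its computation, its efficiency and the points it flags.

Several ingredients come from other fields. Residuals of high-dimensional robust regression are described by a proximal map (El Karoui et al. 2013). Proximal maps of sorted sums reduce to isotonic regression (Bogdan et al. 2015; Hu and Lu 2022). Isotonic projection also solves the sticky particle system (Brenier and Grenier 1998; Natile and Savaré 2009). Our trial ellipsoid is a version of the identity perturbation used in ellipsoid fitting (Kane and Diakonikolas 2023; Potechin et al. 2023), and we use a Gram matrix bound of Bandeira et al. (2024).

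Section 2 sets up the model. Section 3 gives the limit of the distances and shows that the ties are exact. Sections 4, 5 and 6 deal with the algorithm, the efficiency and outlier detection. Section 7 works out an example and Section 8 concludes. The proofs are in the Appendix.

## 2 The estimator

Let $x_1,\dots,x_n\in\mathbb R^p$ and $d_i^2(m,C)=(x_i-m)^TC^{-1}(x_i-m)$. Let $a_1,\dots,a_n\ge0$ be weights, normalized to have average 1.

**Definition 1** An MWCD solution minimizes
$$D_n(m,C)=\frac1n\sum_{j=1}^n a_j\,d^2_{(j)}(m,C)$$
over $m\in\mathbb R^p$ and positive definite $C$ with $\det C=1$, where $d^2_{(1)}\le\dots\le d^2_{(n)}$. The location estimate $\hat\mu$ is the minimizing $m$. The scatter estimate $\hat\Sigma$ is the multiple of the minimizing $C$ for which $D_n(\hat\mu,\hat\Sigma)$ equals a constant $\kappa_n$. The squared robust distances are $RD_i^2=d_i^2(\hat\mu,\hat\Sigma)$.

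Throughout the paper,
$$p\to\infty,\qquad \frac np\to\infty,\qquad \lambda_n=\frac{p^{3/2}}{\sqrt2\,n}\to\lambda\in(0,\infty].$$
We identify $v\in\mathbb R^n$ with the step function $u\mapsto v_{\lceil nu\rceil}$ on $(0,1)$, and write $v^\uparrow$ for its nondecreasing rearrangement. Put $H_n(u)=\int_0^ua$.

**Condition A:** $H_n$ converges weakly to a distribution function $H$. There are $\delta>0$ and $A_0<\infty$ such that $a_j\le A_0$ whenever $j\le\delta n$ or $j\ge(1-\delta)n$.

We call the weights *bounded* if $a_j\le A_0$ for all $j$. Then $H$ has a bounded density $h$. The main example is $a_j\propto h(j/(n+1))$ for a fixed bounded, piecewise continuous probability density $h$ vanishing on $(1-\alpha,1)$. The MCD has $h$ constant on $(0,1-\alpha)$. Condition A also allows the MVE, for which $a_k=n$ with $k/n\to1-\alpha\in(0,1)$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. We assume that $(\kappa_n-p)/\sqrt{2p}\to\int\Phi^{-1}dH$. Under Condition A this holds for the normal consistency constant $\kappa_n=\int F^{-1}_{\chi^2_p}\,dH_n$.

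**Condition B:** $x_i=\mu+\Sigma^{1/2}r_i^{1/2}\theta_i$, where the $\theta_i$ are independent, uniform on the unit sphere and independent of $(r_1,\dots,r_n)$. The observations are labelled so that $0<r_1\le\dots\le r_n$. In probability, $\max_i|r_i/p-1|\to0$, and $z=(r-p)/\sqrt{2p}$ converges in $L^2(0,1)$ to a continuous, strictly increasing function $Z$.

Normal samples satisfy Condition B with $Z=\Phi^{-1}$. So do mixtures of $N(\mu,\Sigma)$ and $N(\mu,(1+\tau\sqrt{2/p})\Sigma)$, whose second component models outliers at the edge of the bulk. In that case $Z$ is the quantile function of the corresponding mixture of $N(0,1)$ and $N(\tau,1)$.

Conditions A and B are assumed from now on. Put $\Gamma(u)=\int_0^uZ$, and read $1/\infty$ as 0.

**Definition 2** Let $G_\lambda$ be the greatest convex minorant of $\Gamma/\lambda-H$ on $[0,1]$, and put $\Omega_\lambda=\Gamma/\lambda-G_\lambda$. The *effective weight function* is $\omega_\lambda=\Omega_\lambda'$. For $\lambda<\infty$, let
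$$Q_\lambda=Z-\lambda\omega_\lambda,\qquad c_\lambda=\int\Phi^{-1}dH-\int_0^1Q_\lambda\omega_\lambda .$$

The function $\omega_\lambda$ is a bounded probability density (Lemma 1), and $\Omega_\lambda\ge H$. For bounded weights, $Q_\lambda$ is the isotonic regression of $Z-\lambda h$. It is constant on each component of the open *pooling set*
$$\mathcal P_\lambda=\{u\in(0,1):\Omega_\lambda(u)>H(u)\}.$$
If $h$ is nonincreasing, then $\mathcal P_\lambda$ is empty and $\omega_\lambda=h$.

## 3 Robust distances

**Proposition 1** *If $\lambda<\infty$, then in probability*
$$\frac{RD^2-p}{\sqrt{2p}}\longrightarrow Q_\lambda+c_\lambda\quad\text{in }L^1(0,1).$$
*If $\lambda=\infty$, then in probability*
$$\frac{(RD^2)^\uparrow-p}{p^2/n}\longrightarrow\int_0^1\omega_\infty^2-\omega_\infty\quad\text{in }L^1(0,1).$$

In the first statement the observations are ordered by their true distances. It therefore gives the joint limit of true and robust distances, and the joint limit for several estimators fitted to the same data.

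For bounded weights, place a particle at $Z(u)$ with velocity $-h(u)$ for each $u$, and let colliding particles stick together. Their positions at time $\lambda$ are $Q_\lambda(u)$ (Natile and Savaré 2009, Theorem 2.6). A cluster of particles gives an atom in the limit law. The next result shows that the corresponding ties are already exact in the sample.

**Proposition 2** *Let the weights be bounded and let $[u_1,u_2]\subset\mathcal P_\lambda$. With probability tending to one, the ordered distances $RD_{(j)}$ with $nu_1\le j\le nu_2$ are all equal.*

We say that $h$ is *increasing* if it is continuously differentiable, nondecreasing and nonconstant on $[0,1-\alpha]$ and zero beyond, where $0<\alpha\le1/2$. Its critical time $\lambda_c$ is defined by
$$\frac1{\lambda_c}=\sup_{0<u\le1-\alpha}h'(u)\,\phi(\Phi^{-1}(u)).$$

**Corollary 1** *Let the data be normal, and let $a_j\propto h(j/(n+1))$ with $h$ increasing.*

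1. *If $\lambda<\lambda_c$, the largest group of equal robust distances has size $o_P(n)$.*
2. *If $\lambda>\lambda_c$, there is $\gamma>0$ such that, with probability tending to one, at least $\gamma n$ observations have exactly the same robust distance.*
3. *If $\lambda=\infty$, then $(1-\alpha)n-o_P(n)$ observations have exactly the same robust distance.*

For the linear weight $h(u)=2u/(1-\alpha)^2$, the transition is at $n\sim p^{3/2}/\{\sqrt\pi(1-\alpha)^2\}$. This is about $1.00\,p^{3/2}$ for $\alpha=1/4$ and $2.26\,p^{3/2}$ for $\alpha=1/2$.

The two weight functions used numerically by Roelant et al. (2009) are $\chi^2_p$ quantile functions, so they change with $p$. In our regime they are uniformly $1+o(1)$ times the MCD weights. Proposition 1 applies to them and gives both the limit of the MCD. The transition concerns weight functions that do not flatten in this way.

## 4 Algorithm

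A C-step (Rousseeuw and Van Driessen 1999; Roelant et al. 2009) takes a ranking $R$ of the observations and gives $x_i$ the weight $a_{R_i}$. It returns the weighted mean $\hat\mu(R)$ and the weighted covariance matrix scaled to determinant one, $\hat V(R)$. Roelant et al. observe that this step need not lower the objective when the weights increase. After pooling there is a stronger obstruction, which additional starts or iterations cannot remove.

**Proposition 3** *Let the weights be bounded and let $\mathcal P_\lambda$ be nonempty. There is $\gamma>0$ such that, with probability tending to one, all $n!$ rankings $R$ satisfy*
$$D_n\big(\hat\mu(R),\hat V(R)\big)\ge\Big(1+\gamma\,\frac pn\Big)\min D_n .$$

The order $p/n$ is the relevant one here. Call $(m,C)$ with $\det C=1$ an *approximate solution* if $D_n(m,C)\le(1+o(p/n))\min D_n$. Proposition 1 and Proposition 4 below hold for every approximate solution.

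## 5 Efficiency

We measure the estimation error by the Kullback–Leibler loss
$$\ell_n=\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\log\det(\hat\Sigma^{-1}\Sigma)-p+(\hat\mu-\mu)^T\hat\Sigma^{-1}(\hat\mu-\mu).$$

**Proposition 4** *In probability, $\dfrac{2n}{p^2}\,\ell_n\to\displaystyle\int_0^1\omega_\lambda^2$.*

The sample mean and covariance matrix have $\omega_\lambda\equiv1$, so the relative efficiency is $1/\int\omega_\lambda^2$. If a proportion $\alpha$ is trimmed, then $\omega_\lambda$ vanishes on $(1-\alpha,1)$ and the efficiency is at most $1-\alpha$. The MCD attains this bound. A nonincreasing $h$ has efficiency $1/\int h^2$ for every $\lambda$. When $\lambda=\infty$, every increasing $h$ has $\Omega_\infty(u)=\min\{u/(1-\alpha),1\}$ and is as efficient as the MCD.

For the MVE with $\lambda<\infty$, Definition 2 gives
$$\omega_\lambda(u)=\lambda^{-1}\,(Z(u)-t)_+\,I(u<1-\alpha),$$
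where $t$ makes the integral equal to 1. For fixed $p$ the MVE converges at the cube root rate and has efficiency zero (Davies 1992). Here its efficiency is positive for every $\lambda$, and equals that of the MCD when $\lambda=\infty$.

## 6 Intermediate outliers

An observation is *flagged* when $RD_i^2>\chi^2_{p,1-\beta}$. Write $q_\beta=\Phi^{-1}(1-\beta)$. In this section $\lambda<\infty$ and $0<\beta<\alpha$.

**Proposition 5** *Suppose that $a_j=0$ for $j>k$, where $k/n\to1-\alpha$.*

1. *Apart from $o_P(n)$ exceptions, the $\lfloor\beta n\rfloor$ largest robust distances belong to the $\lfloor\beta n\rfloor$ observations with the largest true distances.*
2. *For normal data, $c_\lambda\ge\lambda/(1-\alpha)$, and the flagged fraction is at least*
$$\min\{\alpha,\;1-\Phi(q_\beta-\lambda/(1-\alpha))\}-o_P(1).$$
*The MCD attains both bounds.*
3. *For normal data, the cutoff $\chi^2_{p,1-\beta}+\sqrt{2p}\,c_\lambda$ flags a fraction $\beta+o_P(1)$.*

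Thus all these weights agree on the most outlying observations, also in the contaminated model of Section 2. With a common cutoff they can still disagree, because they shift the distances by different amounts.

To isolate the effect of the direction of the weights, let $h_\uparrow$ be increasing and let $h_\downarrow(u)=h_\uparrow(1-\alpha-u)$ on $[0,1-\alpha]$ be its mirror image. The corresponding estimators, with $a_j\propto h_\uparrow(j/(n+1))$ and $a_j\propto h_\downarrow(j/(n+1))$, are denoted by MWCD↑ and MWCD↓. Let $\omega_\lambda$ and $\lambda_c$ refer to $h_\uparrow$.

**Proposition 6** *For normal data the shifts of the two estimators are*
$$c_\downarrow=\lambda\int h_\uparrow^2,\qquad c_\uparrow=\lambda\int h_\uparrow\omega_\lambda .$$
*They are equal for $\lambda\le\lambda_c$, and $c_\downarrow>c_\uparrow$ for $\lambda>\lambda_c$. In probability, the fraction flagged only by MWCD↑ tends to 0, and the fraction flagged only by MWCD↓ tends to*
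$$I(\lambda)=\operatorname{Leb}\{u:\Phi^{-1}(u)-\lambda h_\downarrow(u)+c_\downarrow>q_\beta\}-\min\{\alpha,\,1-\Phi(q_\beta-c_\uparrow)\}.$$
*If $c_\downarrow\le q_\beta-q_\alpha$, then $I(\lambda)=\Phi(q_\beta-c_\uparrow)-\Phi(q_\beta-c_\downarrow)$, which is positive exactly when $\lambda>\lambda_c$. If $h_\uparrow(0)=0$, then $I(\lambda)>0$ for every $\lambda>\lambda_c$. For linear weights, $I(\lambda)\to2(1-\alpha)/3$ as $\lambda\to\infty$.*

Clean data can therefore produce the one-sided pattern that is read as evidence of intermediate outliers. With linear weights and 25% trimming, the spurious group approaches half of the sample for large $\lambda$. Correcting each cutoff as in Proposition 5 reduces it to $o_P(n)$ points.

## 7 Example

Take normal data, $\alpha=1/2$, $\beta=0.025$ and $h_\uparrow(u)=8u$. Then $\lambda_c=\sqrt{2\pi}/8$. For $\lambda>\lambda_c$ the pooling set is $(\Phi(-t),1/2)$, where $t>0$ solves
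$$tb+\phi(t)-\phi(0)=4\lambda b^2,\qquad b=\Phi(t)-\tfrac12 .$$
For $n\sim p^{3/2}$ we have $\lambda=1/\sqrt2$ and $t\approx2.10$. Table 1 evaluates the limit formulas in this case.

**Table 1** Limits for normal data with $n\sim p^{3/2}$, $\alpha=1/2$ and $\beta=0.025$

| Estimator | Shift $c_\lambda$ | Fraction flagged | Largest atom of the limit law | Efficiency |
|---|---|---|---|---|
| MCD | 1.41 | 0.29 | 0 | 0.50 |
| MWCD↓ | 1.89 | 0.47 | 0 | 0.375 |
| MWCD↑ | 1.73 | 0.41 | 0.48 | 0.43 |
| MVE | 2.20 | 0.50 | 0.49 | 0.43 |

The MWCD↑ estimator retains half of the sample and puts about 48% of the sample on a single ellipsoid. About 6% of the observations are declared intermediate outliers.

## 8 Conclusion

For the data and sample sizes considered here, the MWCD estimator acts on the distances by isotonic regression. One effective weight function determines its ties, its efficiency and its false alarms. Past the critical time, increasing weights are pooled, the optimum is out of reach of C-steps, and a comparison of two weight functions needs separately calibrated cutoffs.

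Exact ties are proved only for bounded weights, so for the MVE we obtain only an atom in the limit law. We have not treated bounded $n/p$, heavy-tailed radii or shifted outliers. In particular, the results do not say that the intermediate outliers found in the ionosphere data by Roelant et al. (2009) are spurious.

## Appendix

By affine equivariance we take $\mu=0$ and $\Sigma=I$. Put
$$s=p^2/n=\lambda_n\sqrt{2p}.$$
Then $\sqrt p=O(s)$, $s=o(p)$ and $n=O(p^{3/2})$. For vectors in $\mathbb R^n$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the step functions, so they are averages. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. The letter $C$ now denotes constants that do not depend on $n$.

A *weight vector* is a nonnegative vector $v$ with average 1. Put $L_v(f)=\langle v,f^\uparrow\rangle$. This functional commutes with the addition of constants. It is 1-Lipschitz for the maximum norm and $(\max_j v_j)$-Lipschitz for $\|\cdot\|_1$. For positive definite $B$, write $d_i^2=(x_i-m)^TB(x_i-m)$ and
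$$F_v(m,B)=L_v(d^2)-\log\det B .$$

Minimizing $F_a$ over the scale of $B$ gives $p+p\log(D_n/p)$, attained when $L_a(d^2)=p$. An approximate solution therefore corresponds to a pair $(m,B)$ with
$$F_a(m,B)\le\min F_a+o(s),\qquad L_a(d^2)=p,\qquad RD^2=(\kappa_n/p)\,d^2,\tag{1}$$
and an exact solution minimizes $F_a$.

Solutions exist almost surely for large $n$. Indeed, Condition A gives $D_n\ge d^2_{(p+1)}/2$, and the data are in general position. The level sets of $D_n$ are thus compact.

Let $y^*$ be the isotonic regression of $r-sa$, and define
$$w=(r-y^*)/s .$$

**Lemma 1**

(a) *$w$ is a weight vector, $L_w\le L_a$, $L_w(y^*)=L_a(y^*)$ and $\langle a-w,w\rangle\ge0$.*

(b) *There is a constant $A\ge A_0$ such that $\max_jw_j\le A$ whenever $\|z\|_1\le\|Z\|_1+1$. If $a_j=0$ for $j>k$, then $w_j=0$ for $j>k$. If in addition $a_1\le\dots\le a_k$, then $w_1\le\dots\le w_k$.*

(c) *If $z\to Z$ in $L^2$, then $w\to\omega_\lambda$ in $L^2$, and $\Omega_\lambda(u)=\int_0^u\omega_\lambda$.*

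**Proof** The partial sums of $y^*$ form the greatest convex minorant of those of $r-sa$ (Barlow et al. 1972). Hence
$$\sum_{i\le j}w_i\ge\sum_{i\le j}a_i ,$$
with equality for $j=n$ and whenever $y_j^*<y_{j+1}^*$. Summation by parts gives $\langle a-w,f\rangle\ge0$ for nondecreasing $f$, with equality for $f=y^*$. In particular $s\langle a-w,w\rangle=\langle a-w,r\rangle\ge0$.

On a maximal block $j_1,\dots,j_2$ of equal values of $y^*$, the vector $w$ is nondecreasing. The partial sum relations give
$$a_{j_1}\le w_{j_1}\le\dots\le w_{j_2}\le a_{j_2}.$$
This proves $w\ge0$, completing (a), and it proves the last two claims of (b).

It also gives $w_j\le A_0$ on the block, unless $\delta n<j_2<(1-\delta)n$. In that case use $w_{j_2}\le w_i+(z_{j_2}-z_i)/\lambda_n$ for $i\le j_2$, which holds because $y^*$ is nondecreasing. Averaging over $i\le j_2$ gives $w_{j_2}\le1/\delta+2\|z\|_1/(\delta\lambda_n)$. This proves (b).

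For (c), put $f_n(u)=\lambda_n^{-1}\int_0^uz-H_n(u)$ and $f=\Gamma/\lambda-H$. The first term of $f_n$ converges uniformly to the continuous function $\Gamma/\lambda$, and the Lévy distance between $H_n$ and $H$ tends to zero. So if a line of slope $t$ lies below one of $f_n$ and $f$, it lies below the other after being lowered by $(1+|t|)o(1)$.

The functions are uniformly bounded. The supporting lines of their convex minorants at a fixed interior point therefore have bounded slopes. It follows that the minorants $G_n$ of $f_n$ converge to $G_\lambda$ on $(0,1)$. By convexity, $G_n'\to G_\lambda'$ almost everywhere. Thus $w=z/\lambda_n-G_n'\to\omega_\lambda$ in measure, and in $L^2$ by (b). Passing to the limit in $\int_0^uw$ gives the last claim. ∎

For symmetric $E$, define $TE\in\mathbb R^n$ by
$$(TE)_i=p\,\theta_i^TE\theta_i-\operatorname{tr}E .$$
Then $TI=0$, and the adjoint is $T^*v=n^{-1}\sum_iv_i(p\theta_i\theta_i^T-I)$.

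**Lemma 2** *There are $c_0\in(0,1)$, a sequence $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/s$, and events of probability tending to one on which*
$$\max_i|r_i/p-1|\le\varepsilon,\qquad\|z-Z\|_2\le\varepsilon,\tag{2}$$
$$\|s^{-1}TT^*-I\|_{op}\le\varepsilon,\tag{3}$$
$$\|TE\|_1\le2\|E\|_F+\varepsilon\|E\|_*\quad\text{for all symmetric }E,\tag{4}$$
$$\frac1n\sum_i(f^Tx_i)^2\le2,\qquad\frac1n\sum_iv_i(f^Tx_i-t)^2\ge c_0(1+t^2),\tag{5}$$
$$\|T^*w\|_{op}\le\varepsilon,\qquad\max_i|(TT^*w)_i-sw_i|\le\varepsilon s .\tag{6}$$
*Here (5) holds for all unit vectors $f$, all real $t$ and all weight vectors $v\le A$.*

**Proof** Statement (2) is Condition B. We condition on radii satisfying it, so that $w$ is fixed and bounded by $A$.

Let $\Theta_{ij}=(\theta_i^T\theta_j)^2$. Lemma 2.1 of Bandeira et al. (2024) states that, with probability at least $1-n^{-1}-2e^{-cn}$ for a constant $c>0$,
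$$\|\Theta-\mathbb E\Theta\|_{op}\le C\Big(\frac1p+\frac{\sqrt n}p+\frac n{p^2}\Big).$$
Since $s^{-1}TT^*=\Theta-\mathbb E\Theta+(1-1/p)I$, this proves (3).

The vectors $\sqrt p\,\theta_i$ are isotropic and uniformly sub-Gaussian. Bernstein's inequality on a net of the sphere (Vershynin 2018, Chapter 4) gives, for each fixed $b\in\mathbb R^n$,
$$\mathbb E\|T^*b\|_{op}\le C\sqrt{p/n}\,\max_i|b_i| .\tag{7}$$
Taking $b=w$ proves the first part of (6). Taking $b\equiv1$ and using (2) proves the first part of (5).

For (4), note that $\mathbb E(TE)_i^2\le2\|E\|_F^2$. Let $\sigma$ be a vector of independent random signs. By symmetrization, contraction and the duality of $\|\cdot\|_*$ and $\|\cdot\|_{op}$,
$$\mathbb E\sup_{\|E\|_*\le1}\big|\,\|TE\|_1-\mathbb E\|TE\|_1\big|\le4\,\mathbb E\|T^*\sigma\|_{op}.$$
The right side tends to zero by (7).

The densities of $f^Tx_i$ are uniformly bounded. Choose a constant $\rho>0$ such that every slab $\{x:|f^Tx-t|\le\rho\}$ has probability at most $1/(4A)$ for each $x_i$. Slabs have VC dimension $O(p)=o(n)$. Hence, with probability tending to one, no slab contains more than $n/(2A)$ observations. The second sum in (5) is then at least $\rho^2/2$. By the first part of (5) and Jensen's inequality, it is also at least $(|t|-\sqrt{2A})_+^2$. These two bounds give (5).

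Finally, $(TT^*w)_i=s(1-1/p)w_i+\zeta_i$, where
$$\zeta_i=\frac pn\sum_{j\ne i}w_j\{p(\theta_i^T\theta_j)^2-1\}.$$
Given $\theta_i$, the summands are independent and centred, with bounded moments of every order. So $\mathbb E\zeta_i^{12}\le C(p/\sqrt n)^{12}$, and
$$\max_i|\zeta_i|=s\,O_P(n^{7/12}/p)=o_P(s).\qquad∎$$

From now on we fix an arbitrary sequence of samples in the events of Lemma 2, and take $n$ large. All $o$ and $O$ terms are deterministic. Put
$$J=\langle w,r\rangle-\frac s2\|w\|_2^2 .$$

**Lemma 3** $\min F_a\le J+o(s)$.

**Proof** Let $\Delta=T^*w$ and take $(m,B)=(0,I-\Delta)$. The matrix $\Delta$ has trace zero, and $\|\Delta\|_{op}\le\varepsilon$. By (3), $\|\Delta\|_F^2=s\|w\|_2^2+o(s)$. Thus
$$-\log\det B=\frac s2\|w\|_2^2+o(s).$$
By (2) and (6), $d_i^2=r_i-(r_i/p)(TT^*w)_i=y_i^*+o(s)$ uniformly in $i$. Lemma 1(a) now gives
$$L_a(d^2)=\langle w,y^*\rangle+o(s)=\langle w,r\rangle-s\|w\|_2^2+o(s).\qquad∎$$

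The matching lower bound must hold for all $(m,B)$, including those far from $(0,I)$. Let $\eta=\sqrt\varepsilon$, and fix $b\ge1$ such that $\log(1+e)\le c_0e/2$ for $e>b$. Split
$$B-I=E_1+E_2+E_3$$
spectrally. Here $E_1$ carries the eigenvalues $e$ with $|e|\le\eta$, $E_3$ carries those with $e>b$, and $E_2$ carries the rest. With $K(E)=\operatorname{tr}E-\log\det(I+E)$, define
$$y=r+TE_1,\qquad t=\operatorname{tr}(E_1+E_2),\qquad\mathcal R=K(E_2)+\operatorname{tr}E_3+m^TBm .$$
The scalar function $e-\log(1+e)$ has derivative $e/(1+e)$. Therefore
$$K(E_1)\ge\frac{1-\eta}2\|E_1\|_F^2,\qquad K(E_2)\ge\frac{\|E_2\|_F^2}{2(1+b)}.\tag{8}$$

**Lemma 4** *For all $(m,B)$,*
$$F_w(m,B)\ge L_w(y)+\frac{1-3\eta}2\|E_1\|_F^2+\frac{c_0}2\mathcal R-\frac C\eta,\tag{9}$$
$$\|d^2-y-t\|_1\le C(1+\|E_1\|_F+\mathcal R).\tag{10}$$

**Proof** Let $B_0=I+E_1+E_2$ and $\xi_i=(x_i-m)^TE_3(x_i-m)$. Expanding the quadratic form gives
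$$d_i^2=y_i+t+m^TB_0m+\xi_i+g_i,$$
where
$$g_i=(r_i/p-1)\{t+(TE_1)_i\}+(r_i/p)(TE_2)_i-2m^TB_0x_i .$$
We have the bounds
$$\|r/p-1\|_2\le C/\sqrt p,\qquad |t|\le\sqrt p\,(\|E_1\|_F+\|E_2\|_F),$$
$$\|TE_1\|_2\le\sqrt{2s}\,\|E_1\|_F,\qquad\|E_2\|_*\le\|E_2\|_F^2/\eta .$$
Together with (4) and (5), they give
$$\|g\|_1\le C\big(\|E_1\|_F+\|E_2\|_F+\eta\|E_2\|_F^2+|B_0m|\big).\tag{11}$$
Since $|B_0m|^2\le(1+b)\,m^TB_0m$, inequality (8) and the arithmetic–geometric mean inequality yield
$$A\|g\|_1\le\eta\|E_1\|_F^2+\tfrac12K(E_2)+\tfrac12m^TB_0m+C/\eta .\tag{12}$$

For any $f\in\mathbb R^n$, the map $\tau\mapsto L_w(f+\tau\xi)$ is continuous and piecewise linear. Each slope equals $\langle v,\xi\rangle$ for some permutation $v$ of $w$. Applying (5) to each eigenvector of $E_3$ shows that each slope is at least $c_0(\operatorname{tr}E_3+m^TE_3m)$. Hence
$$L_w(d^2)\ge L_w(y)+t+m^TB_0m+c_0(\operatorname{tr}E_3+m^TE_3m)-A\|g\|_1 .$$
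By the choice of $b$,
$$-\log\det B\ge K(E_1)+K(E_2)-t-\frac{c_0}2\operatorname{tr}E_3 .$$
Adding these inequalities and using (8) and (12) proves (9). Inequality (10) follows from (8), (11) and $\|\xi\|_1\le4\operatorname{tr}E_3+2m^TE_3m$. ∎

**Lemma 5** *If $(m,B)$ satisfies (1), then*
$$\mathcal R=o(s),\qquad\|E_1\|_F^2=s\|w\|_2^2+o(s),\qquad\|y-r\|_2=s\|w\|_2+o(s),\tag{13}$$
$$\|y^\uparrow-y^*\|_2=o(s),\qquad\langle y^\uparrow-y,r\rangle=o(s^2),\tag{14}$$
$$\big\|RD^2-y-\kappa_n+\langle w,y^*\rangle\big\|_1=o(s).\tag{15}$$

**Proof** Note that $1/\eta\le\sqrt s$. By Lemmas 1(a), 3 and 4,
$$J+o(s)\ge F_a\ge F_w\ge L_w(y)+\frac{1-3\eta}2\|E_1\|_F^2+\frac{c_0}2\mathcal R-o(s).\tag{16}$$
Since $L_w(y)\ge J-A\sqrt{2s}\,\|E_1\|_F$, we first obtain $\|E_1\|_F^2=O(s)$. So $1-3\eta$ may be replaced by 1 in (16).

Completing the square gives the identity
$$L_w(y)+\frac{\|y-r\|_2^2}{2s}=J+\frac{\|y^\uparrow-y^*\|_2^2}{2s}+\frac{\langle y^\uparrow-y,r\rangle}s .$$
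Inserting it into (16) yields
$$\frac{\|y^\uparrow-y^*\|_2^2}{2s}+\frac{\langle y^\uparrow-y,r\rangle}s+\frac{s\|E_1\|_F^2-\|y-r\|_2^2}{2s}+\frac{c_0}2\mathcal R\le o(s).$$
The second term is nonnegative by the rearrangement inequality. The third is at least $-o(s)$ by (3). Hence all four terms are $o(s)$. Since
$$\|y-r\|_2^2=\|y^\uparrow-r\|_2^2+2\langle y^\uparrow-y,r\rangle,$$
this proves (13) and (14).

Both ends of (16) are now $J+o(s)$, so $L_a(d^2)-L_w(d^2)=o(s)$. With (1), (10) and (14), this gives
$$p=\langle w,y^*\rangle+t+o(s).$$
Thus $d^2=y+p-\langle w,y^*\rangle$ up to $o(s)$ in $\|\cdot\|_1$. In particular $\|d^2-p\|_1=O(s)$. Multiplying by $\kappa_n/p=1+O(p^{-1/2})$ proves (15). ∎

**Lemma 6** *Let $(m,B)$ satisfy (1), and let $v\le A$ be a weight vector. Suppose that $m$ is the $v$-weighted mean, and that the $v$-weighted covariance matrix equals $\tau B^{-1}$ for some $\tau>0$. Then*
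$$\|v-(r-y)/s\|_2\to0 .$$

**Proof** By (5), the eigenvalues of $\tau B^{-1}$ lie in $[c_0,2A]$, and $|m|^2\le2A$. By (13), $K(B-I)=O(s)=o(p)$, so $B$ has an eigenvalue in $[1/2,2]$. Therefore $\tau$, $1/\tau$ and $\|B^{-1}\|_{op}$ are bounded. Comparing eigenvalues in the three spectral ranges gives
$$\|B^{-1}-I+E_1\|_F\le C\big(\eta\|E_1\|_F+\sqrt{\mathcal R}\big)=o(\sqrt s).$$

Put $\tilde v_i=v_ir_i/p$. The matrix $n^{-1}\sum_iv_ix_ix_i^T=\tau B^{-1}+mm^T$ differs from $T^*\tilde v$ by a multiple of $I$. Apply $T$, which annihilates $I$ and has norm at most $\sqrt{2s}$. We get
$$TT^*\tilde v=-\tau\,TE_1+o(s)\quad\text{in }\|\cdot\|_2 .$$
By (2) and (3), this reads $sv=\tau(r-y)+o(s)$. The average of $v$ is 1, and by (14) the average of $r-y$ is $s+o(s)$. Hence $\tau\to1$. ∎

**Proof of Proposition 1** Let $\lambda=\infty$. Sorting is a contraction in $\|\cdot\|_1$. By Lemma 1(c),
$$(y^*-p)/s=z/\lambda_n-w\to-\omega_\infty\quad\text{in }L^2 .$$
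Also $\kappa_n-p=o(s)$. The claim follows from (14) and (15).

Let $\lambda<\infty$. Then $(y^*-p)/\sqrt{2p}\to Q_\lambda$ in $L^2$, and $(\kappa_n-\langle w,y^*\rangle)/\sqrt{2p}\to c_\lambda$. By (15), it remains to show that $Y=(y-p)/\sqrt{2p}$ converges to $Q_\lambda$.

By (14), $Y^\uparrow\to Q_\lambda$ in $L^2$ and $\int YZ\to\int Q_\lambda Z$. Let $U$ be uniform on $(0,1)$. The variables $Y(U)^2$ are uniformly integrable. So every subsequential limit in law $(U,V)$ of $(U,Y(U))$ satisfies
$$V\overset d=Q_\lambda(U),\qquad\mathbb E\,VZ(U)=\mathbb E\,Q_\lambda(U)Z(U).$$
By Hoeffding's covariance formula, the comonotone coupling is the only one that maximizes the covariance for given marginals. As $Z$ is strictly increasing, $V=Q_\lambda(U)$ almost surely. The function $Q_\lambda$ is continuous almost everywhere, so $Y(U)-Q_\lambda(U)\to0$ in law. Uniform integrability gives convergence in $L^2$. ∎

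**Proof of Proposition 2** Let $(m,B)$ minimize $F_a$. Consider the smooth functions $n^{-1}\sum_ia_{R_i}d_i^2-\log\det B$, where $R$ ranges over the rankings compatible with the distances at $(m,B)$. All of them equal $F_a$ at $(m,B)$, and at each nearby point one of them equals $F_a$. Zero lies in the convex hull of their gradients, since otherwise they would have a common descent direction.

So there is a convex combination $v$ of the vectors $(a_{R_i})_i$ for which $m$ and $B^{-1}$ are the $v$-weighted mean and covariance matrix. Lemma 6 applies to $v$.

Suppose that $d^2_{(j)}<d^2_{(j+1)}$, and let $S$ index the $j$ smallest distances. Every compatible ranking assigns the ranks $1,\dots,j$ to $S$. Therefore
$$\frac1n\sum_{i\in S}v_i=H_n(j/n).$$
On the other hand, $\sum_{i\in S}r_i\ge\sum_{i\le j}r_i$. By (10), (13) and (14),
$$\frac1n\sum_{i\in S}y_i=\frac1n\sum_{i\le j}y_i^*+o(s),$$
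uniformly in $j$. Lemmas 6 and 1(c) now give
$$H_n(j/n)\ge\frac1n\sum_{i\le j}w_i-o(1)=\Omega_\lambda(j/n)-o(1).$$
For bounded weights $H_n\to H$ uniformly, and $\Omega_\lambda-H$ has a positive minimum on $[u_1,u_2]$. Hence no such $j$ lies in $[nu_1,nu_2]$ when $n$ is large. ∎

**Proof of Corollary 1** On $(0,1-\alpha)$, the derivative of $\Phi^{-1}-\lambda h$ is $1/\phi(\Phi^{-1})-\lambda h'$. At $1-\alpha$ the function jumps upward.

For $\lambda<\lambda_c$ it is therefore strictly increasing and equals $Q_\lambda$. The limit law in Proposition 1 has no atoms, which gives part 1. For $\lambda>\lambda_c$, the function $\Gamma/\lambda-H$ is not convex, so $\mathcal P_\lambda$ is nonempty and Proposition 2 gives part 2.

On $[0,1-\alpha]$ the function $H$ is convex and not linear, so it lies strictly below its chord in the interior. Thus $\mathcal P_\infty=(0,1-\alpha)$, which gives part 3. ∎

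**Proof of Proposition 3** Suppose that no $\gamma$ works on the events of Lemma 2. Then, along a subsequence of samples in these events, some $(\hat\mu(R),\hat V(R))$ is an approximate solution. Apply Lemma 6 with $v_i=a_{R_i}$. Together with (13), it gives $\|a\|_2=\|w\|_2+o(1)$.

However, Lemma 1(a) gives
$$\|a\|_2^2-\|w\|_2^2\ge\|a-w\|_2^2\ge\sup_u\Big(\int_0^u(w-a)\Big)^2 .$$
The right side tends to $\max(\Omega_\lambda-H)^2>0$, a contradiction. ∎

**Proof of Proposition 4** We have $K(E_1)=\frac12(1+O(\eta))\|E_1\|_F^2$ and $0\le K(E_3)\le\operatorname{tr}E_3$. Hence, by (13),
$$K(B-I)+m^TBm=\frac s2\|w\|_2^2+o(s).$$
The loss $\ell_n$ is the left side with $B$ replaced by $\tau B$, where $\tau=\kappa_n/p=1+O(p^{-1/2})$. This replacement adds
$$(\tau-1)\{\operatorname{tr}(B-I)+m^TBm\}+p(\tau-1-\log\tau).$$
The expression in braces is at most $\sqrt p\,(\|E_1\|_F+\|E_2\|_F)+\mathcal R=O(\sqrt{ps})$ in absolute value. The change is thus $O(\sqrt s)$, and Lemma 1(c) finishes the proof. ∎

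**Proof of Proposition 5** By Lemma 1, $\omega_\lambda=0$ on $(1-\alpha,1)$. So $Q_\lambda$ is nondecreasing on $(0,1)$ and equals $Z$ on $(1-\alpha,1)$. Parts 1 and 3 follow from Proposition 1.

For normal data, $H\le\Omega_\lambda$ implies $\int\Phi^{-1}dH\ge\int\Phi^{-1}\omega_\lambda$. Therefore
$$c_\lambda\ge\lambda\int\omega_\lambda^2\ge\frac\lambda{1-\alpha},\tag{17}$$
where the last step is the Cauchy–Schwarz inequality. On $(1-\alpha,1)$ the limit in Proposition 1 is $\Phi^{-1}+c_\lambda$, which gives the bound on the flagged fraction.

For the MCD, $\omega_\lambda=h$ and (17) holds with equality. Its limit on $(0,1-\alpha)$ is $\Phi^{-1}$, which stays below $q_\beta$. ∎

**Proof of Proposition 6** For bounded weights, $\langle a,y^*\rangle=\langle w,y^*\rangle$ gives $\int hQ_\lambda=\int\omega_\lambda Q_\lambda$ in the limit. For normal data it follows that
$$c_\lambda=\int h\,(\Phi^{-1}-Q_\lambda)=\lambda\int h\,\omega_\lambda .$$
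The effective weight function of $h_\downarrow$ is $h_\downarrow$ itself, and $\int h_\downarrow^2=\int h_\uparrow^2$. This gives the two shifts. By (17),
$$c_\downarrow-c_\uparrow=\lambda\int(h_\uparrow-\omega_\lambda)^2+\Big(c_\uparrow-\lambda\int\omega_\lambda^2\Big)\ge\lambda\int(h_\uparrow-\omega_\lambda)^2 .$$
Moreover, $\omega_\lambda=h_\uparrow$ almost everywhere exactly when $\lambda\le\lambda_c$. This proves the comparison of the shifts.

By Lemma 1, $\omega_\lambda$ is nondecreasing on $(0,1-\alpha)$. Let $\bar\omega$ be its limit at the right end. On this interval $Q_\lambda\le q_\alpha-\lambda\bar\omega$, while $c_\uparrow\le\lambda\bar\omega$. Hence $Q_\lambda+c_\uparrow\le q_\alpha<q_\beta$ there. By Proposition 1, the set flagged by MWCD↑ converges in measure to
$$\{u>1-\alpha:\ \Phi^{-1}(u)+c_\uparrow>q_\beta\}.$$
The limit $\Phi^{-1}-\lambda h_\downarrow+c_\downarrow$ for MWCD↓ is strictly increasing. So the set that it flags converges to the first set in the formula for $I(\lambda)$. This set contains the previous one because $c_\downarrow\ge c_\uparrow$, which proves the two limits.

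If $c_\downarrow\le q_\beta-q_\alpha$, both sets lie in $(1-\alpha,1)$, and the simplified formula follows. If $c_\downarrow>q_\beta-q_\alpha$ and $h_\uparrow(0)=0$, the MWCD↓ set contains $(1-\alpha,1)$ and an interval to its left. Then $I(\lambda)>0$ as well.

Finally, for linear weights the MWCD↓ set converges as $\lambda\to\infty$ to $\{h_\downarrow<\int h_\downarrow^2\}$, which has measure $\alpha+2(1-\alpha)/3$. By (17), the measure of the MWCD↑ set tends to $\alpha$. ∎
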